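# On optimal bases for radiative transport in rough media

Claude

*Autonomous unpublished manuscript*

**Abstract.** The singular vectors of the solution operator are the best basis for a linear PDE. For radiative transport, computations suggest that the singular values hardly depend on the medium. Is this true? We study the steady equation on a cube in dimension $d\ge2$, with Knudsen number $\varepsilon$, zero inflow, and a fixed smooth, positive, symmetric scattering kernel. The cross sections are only bounded and measurable, and voids are allowed if the optical depth of segments of length $\varepsilon$ is bounded below. For sources with $p\le d^2/(d-1)$ spatial derivatives, we prove that the Kolmogorov $n$-width in $L^2$ has order $n^{-(p+2)/d}+\varepsilon^2$, uniformly in $n$, $\varepsilon$ and the medium. For isotropic scattering this threshold is sharp, and beyond it we determine the largest and smallest order of the width. For isotropic sources the order is $n^{-(p+2)/d}+\varepsilon^{3/2}n^{-(p+1/2)/d}$ for every $p\ge0$, and a locally computable basis attains it on meshes coarser than a fixed multiple of $\varepsilon$. For direction-dependent sources with $p>0$, there are isotropically scattering media and Knudsen numbers for which every basis with supports of diameter $n^{-1/d}$, up to logarithms, loses a power of $n$.

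## 1. Introduction

How many basis functions does it take to describe radiation in a medium that has no regularity and no structure?

For uniformly elliptic equations the analogous question is well understood. With sources in $H^p$ and errors in $L^2$, the Kolmogorov $n$-width has order $n^{-(p+2)/d}$ whatever the microstructure, and exponentially localized bases attain this order; see [15, 16, 17, 19], and [1, 14] for the local approximation problem.

Chen, Ding, Li and Wright [7] proposed to treat general linear PDEs through the singular value decomposition of the solution operator. They showed that the leading singular vectors are optimal both for the $n$-width and for Owhadi's Bayesian homogenization [18], and they computed these vectors for the radiative transport equation (RTE). In two dimensions, for sources with $p=0,1,2$ spatial derivatives, they observed that the singular values barely react to the oscillation of the medium. They did not estimate these singular values.

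Existing analysis of the RTE does not supply such an estimate. Diffusion limits are available for fixed or periodically oscillating media, and the limit can depend on how the period compares with the mean free path [2, 3, 4, 12]. Low rank is deduced from the existence of such a limit in [6]. The multiscale method of [8] has error bounds in terms of local eigenvalues. More recently, [20] bounds widths for holomorphic families with finitely many parameters, and [10] uses singular value estimates to study an inverse problem with constant scattering. We know of no earlier two-sided estimate that is uniform over Knudsen numbers and measurable media.

Two questions therefore remain.

- On the width: *How do the singular values depend on $n$, on the Knudsen number, and on the medium?*
- On the basis: *Can local functions replace the global singular vectors, as they do for elliptic equations?*

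We answer both under Assumption 2.1 below, which requires neither periodicity nor scale separation and permits voids. Let $\lambda_n$ be the $n$th singular value of the solution operator, scaled so that $\lambda_1\asymp1$, and set
$$p_*=\frac{d^2}{d-1}.$$
Thus $p_*=4$ in two dimensions and $p_*=9/2$ in three. For the source spaces of [7], with $p$ derivatives in space and none in velocity, every admissible medium satisfies
$$\lambda_n\asymp n^{-(p+2)/d}+\varepsilon^2\qquad\text{if }0\le p\le p_*. \tag{1.1}$$
This explains the observation of [7] for all the exponents tested there. The observation does not extend to smoother sources. For isotropic scattering and every $p\ge0$, the homogeneous medium obeys the law in (1.1), whereas
$$\sup_{\text{media}}\lambda_n\asymp n^{-(p+2)/d}+\varepsilon\, n^{-(p_*+2)/(2d)}+\varepsilon^2. \tag{1.2}$$
The middle term matters exactly when $p>p_*$. It arises because a direction-dependent source drives a current of size $\varepsilon$, and a rough medium can respond to different angular profiles at different places. These profiles have half a derivative in velocity, and in general no more. This fixes $p_*$.

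The answer to the second question depends on the source. For isotropic sources, on a mesh of size $H\ge C_0\varepsilon$, we construct a local basis of optimal order with a bounded number of functions per spatial cell. For general sources the same basis has an extra error $\varepsilon H$. With isotropic scattering we show that, up to logarithms, no comparably local basis avoids this error in all media.

Section 2 splits the solution operator into a diffusive part and a streaming part. Section 3 estimates the width. Section 4 treats local bases and Bayesian observations, and Section 5 constructs the media behind the negative results. Two technical proofs are placed in the appendices.

## 2. Diffusion and free streaming

Let $\Omega=(0,1)^d$ with $d\ge2$, and let $\mathbb S$ be the unit sphere with normalized measure $\mu$. The space $\mathcal Y=L^2(\Omega\times\mathbb S)$ has norm $\|\cdot\|$ and inner product $(\cdot,\cdot)$. We write $Pu=\int u\,d\mu$ and call $u$ *isotropic* if $u=Pu$. For $0<\varepsilon\le1$ we consider
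$$\mathcal Lu:=\frac1\varepsilon v\cdot\nabla u+\frac{\sigma_s(x)}{\varepsilon^2}(u-\mathcal Ku)+\sigma_a(x)u=f,\qquad u=0\ \text{ on }\Gamma_-. \tag{2.1}$$
Here $\mathcal Ku=\int K(v,v')u(x,v')\,d\mu(v')$, and $\Gamma_-$ and $\Gamma_+$ are the inflow and outflow boundaries. The operator $\mathcal L$ is the transport operator of [7] divided by the Knudsen number.

**Assumption 2.1.** The kernel $K$ is smooth, positive and symmetric, and $\mathcal K1=1$. For some $\Lambda\ge2$, the coefficients $\sigma_s,\sigma_a:\Omega\to[0,\Lambda]$ are Borel functions, and
$$\int_I\sigma_s\,ds\ge\varepsilon/\Lambda\qquad\text{for every segment } I\subset\Omega\text{ of length }\varepsilon .$$

The last condition holds if $\sigma_s\ge1/\Lambda$, so the media and the Henyey–Greenstein kernel of [7] are covered. It is a quantitative form of the geometric control condition of [5, 13].

Constants in $\lesssim$ and $\asymp$ depend only on $d,\Lambda,K$, the exponent $p\ge0$, and the embedding constants in (3.1). They never depend on $\varepsilon$, $n$, a mesh size, or the medium.

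For a bounded operator between Hilbert spaces, let $\lambda_n(A)=\inf\{\|A-A'\|:\operatorname{rank}A'<n\}$. The Kolmogorov $n$-width of the image of the unit ball is $\lambda_{n+1}(A)$. We use the standard inequalities
$$\lambda_{m+n-1}(A+B)\le\lambda_m(A)+\lambda_n(B),\qquad \lambda_{m+n-1}(AB)\le\lambda_m(A)\lambda_n(B),\qquad \lambda_n(A)\le n^{-1/2}\|A\|_{\rm HS}.$$

The domain of $\mathcal L$ is $W=\{u\in\mathcal Y:v\cdot\nabla u\in\mathcal Y,\ u|_{\Gamma_-}=0\}$. After the reflection $v\mapsto-v$, the adjoint $\mathcal L^*$ again has the form (2.1). Each estimate below therefore has an adjoint version. For isotropic $w\in H^1_0(\Omega)$, integration by parts gives
$$(\mathcal Lu,w)=-\varepsilon^{-1}(u-Pu,\,v\cdot\nabla w)+(\sigma_au,w). \tag{2.2}$$

### 2.1. A Poincaré inequality above the mean free path

For $u\in W$ define $D(u)\ge0$ by
$$D(u)^2=(\mathcal Lu,u)+\varepsilon^2\|\mathcal Lu\|^2 .$$
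We write $kT$ for the concentric dilate of a cube $T$, and $\Omega_\varepsilon=\{x\in\Omega:\operatorname{dist}(x,\partial\Omega)\le\varepsilon\}$.

**Lemma 2.2.** *Extend $u\in W$ by zero to $\mathbb R^d\times\mathbb S$. For every grid of cubes $T$ of side $H\ge\varepsilon$ in $\mathbb R^d$,*
$$\sum_T\inf_{c\in\mathbb R}\|u-c\|^2_{L^2(3T\times\mathbb S)}\lesssim H^2D(u)^2. \tag{2.3}$$
*Moreover,*
$$\|u-Pu\|+\|1_{\Omega_\varepsilon}u\|\lesssim\varepsilon D(u),\qquad\|u\|\lesssim D(u). \tag{2.4}$$

*Proof.* Write $D=D(u)$ and $\rho=Pu$. Green's formula and the positivity of $K$ give
$$\varepsilon^{-1}\int_{\Gamma_+}u^2\,v\cdot n_x+\varepsilon^{-2}\|\sigma_s^{1/2}(u-\rho)\|^2+\|\sigma_a^{1/2}u\|^2\lesssim(\mathcal Lu,u).$$
Solving (2.1) for the transport term then gives $\|v\cdot\nabla u\|\lesssim D$. Along each line, the extension of $u$ jumps only at the outflow point. Hence, for $0<t\lesssim\varepsilon$,
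$$\iint|u(x+tv,v)-u(x,v)|^2\,dx\,d\mu\le2t^2\|v\cdot\nabla u\|^2+2t\int_{\Gamma_+}u^2\,v\cdot n_x\lesssim\varepsilon^2D^2. \tag{2.5}$$

Extend $\sigma_s$ by $1$ outside $\Omega$. Since $\Omega$ is convex, its integral over every segment of length $2\varepsilon$ in $\mathbb R^d$ is at least $\varepsilon/\Lambda$. For $y=x+tv$, write
$$\rho(x)-\rho(y)=(\rho-u)(x,v)+\big(u(x,v)-u(y,v)\big)+(u-\rho)(y,v).$$
Integrating in polar coordinates and using (2.5), we obtain
$$\iint_{|x-y|\le7\sqrt d\,\varepsilon}\sigma_s(x)\sigma_s(y)|\rho(x)-\rho(y)|^2\,dx\,dy\lesssim\varepsilon^{d+2}D^2 .$$

First let $H=\varepsilon$, and let $c_T$ be the $\sigma_s$-weighted mean of $\rho$ on $7T$. As $\int_{7T}\sigma_s\gtrsim\varepsilon^d$, the last estimate implies $\sum_T\int_{7T}\sigma_s|\rho-c_T|^2\lesssim\varepsilon^2D^2$. For $x\in3T$, again with $y=x+tv$, the segment condition gives
$$|u(x,v)-c_T|^2\lesssim\frac1\varepsilon\int_0^{2\varepsilon}\sigma_s(y)\Big(|u(x,v)-u(y,v)|^2+|u(y,v)-\rho(y)|^2+|\rho(y)-c_T|^2\Big)dt .$$
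Integration and summation prove (2.3) for $H=\varepsilon$.

It follows that $\|u-Pu\|\lesssim\varepsilon D$, and that a spatial translation of length at most $\varepsilon$ changes $u$ by $O(\varepsilon D)$ in $L^2$. A translation of length $O(H)$ therefore changes $u$ by $O(HD)$. Averaging over these translations proves (2.3) in general.

Finally, if a fixed fraction of $3T$ lies outside $\Omega$, the infimum in (2.3) is comparable to $\|u\|^2_{L^2(3T\times\mathbb S)}$. The choices $H=2\varepsilon$ and $H=1$ give the rest of (2.4). ∎

By (2.4), the closed operators $\mathcal L$ and $\mathcal L^*$ are bounded below. Thus $\mathcal S=\mathcal L^{-1}$ exists and $\|\mathcal S\|\lesssim1$.

### 2.2. The solution operator with prescribed moments

A *mesh size* is a number $H$ with $1/H\in\mathbb N$. It divides $\Omega$ into cubic cells. Let $Q_H$ be the orthogonal projection, in the variable $x$ only, onto cellwise polynomials of degree at most $\lceil p\rceil$. With $H^{p,0}=H^p(\Omega;L^2(\mathbb S))$, we have
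$$\|f-Q_Hf\|\lesssim H^p\|f\|_{H^{p,0}} .$$
Put $\Pi_H=Q_HP$ and denote its range by $\mathbb P_H$.

For a cellwise polynomial $q$, let $B_Hq$ be the product of the usual cell bubble with a polynomial, chosen so that $Q_HB_Hq=q$. The function $B_Hq$ vanishes on cell boundaries, and $\|B_Hq\|+H\|\nabla B_Hq\|\lesssim\|q\|$ on each cell.

The next construction is the kinetic counterpart of the constrained problems in [15, 16, 19]. The exponential weight is used as in [9].

**Lemma 2.3.** *There are $C_0\ge1$ and $\gamma>0$ with the following property. If $H\ge C_0\varepsilon$, then for each $f\in\mathcal Y$ there is a unique pair $e\in W$, $g\in\mathbb P_H$ with*
$$\mathcal Le=f+g,\qquad\Pi_He=0 .$$
*For every positive Lipschitz weight $\omega(x)$ with $|\nabla\log\omega|\le\gamma/H$,*
$$H^{-1}\|\omega e\|+\varepsilon^{-1}\|\omega(e-Pe)\|+H\|\omega g\|\lesssim H\|\omega Pf\|+\varepsilon\|\omega f\|. \tag{2.6}$$

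*Proof.* We first prove the estimate. Let $N$ be its right side and let $D=D(\omega e)$. On each cell, $\omega$ is constant up to a factor $1+O(\gamma)$. The constraint therefore gives
$$\|\Pi_H(\omega e)\|\lesssim\gamma\|\omega e\|,\qquad|(\omega g,\omega e)|\lesssim\gamma\|\omega g\|\,\|\omega e\| .$$
For small $\gamma$, Lemma 2.2 yields $\|\omega e\|\lesssim HD$ and $\|\omega(e-Pe)\|\lesssim\varepsilon D$. Testing the equation with $B_Hg$ on each cell and using (2.2), we get $H\|\omega g\|\lesssim D+N$.

It remains to bound $D$. We have
$$\mathcal L(\omega e)=\omega f+\omega g+\varepsilon^{-1}(v\cdot\nabla\log\omega)\,\omega e .$$
The inner products of these three terms with $\omega e$ are $O(ND)$, $O(\gamma(D+N)D)$ and $O(\gamma D^2)$. For the last one, we may replace $e^2$ by $e^2-(Pe)^2$ because $Pv=0$. Also,
$$\varepsilon\|\mathcal L(\omega e)\|\lesssim N+(\varepsilon/H)(D+N)+\gamma D .$$
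Hence $D^2\lesssim ND+N^2+(\gamma+C_0^{-2})D^2$. For small $\gamma$ and large $C_0$, this gives $D\lesssim N$ and proves (2.6).

Taking $f=0$ shows that $g\mapsto\Pi_H\mathcal Sg$ is injective on the finite-dimensional space $\mathbb P_H$. Existence and uniqueness follow. ∎

We write $e=\mathcal S_Hf$. Then $\|\mathcal S_H\|\lesssim H^2$ and $\mathcal S_H\Pi_H=\Pi_H\mathcal S_H=0$, and $\mathcal S_H^*$ solves the same problem for $\mathcal L^*$. By uniqueness,
$$u=\mathcal S_H\mathcal Lu+(w-\mathcal S_H\mathcal Lw)\qquad\text{if }u,w\in W\text{ and }\Pi_Hu=\Pi_Hw. \tag{2.7}$$

### 2.3. Splitting

Let $\mathcal R=(1+\varepsilon v\cdot\nabla)^{-1}$ with zero inflow. This contraction describes damped free streaming and does not involve the medium. We have
$$\varepsilon^2\mathcal L=\mathcal R^{-1}+\mathcal M,\qquad\mathcal M=\sigma_s(I-\mathcal K)+\varepsilon^2\sigma_a-I,\qquad\|\mathcal M\|\lesssim1. \tag{2.8}$$

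Suppose $C_0\varepsilon\le1$, and fix a mesh size $h\in[C_0\varepsilon,2C_0\varepsilon]$. Let $V\subset H^1_0(\Omega)$ consist of the cellwise polynomials of degree at most $\lceil p\rceil+2d$ on this mesh, with norm $\|\nabla w\|$. Then $\dim V\lesssim\varepsilon^{-d}$. Define $\Psi,\widetilde\Psi:V\to\mathcal Y$ by
$$\Psi w=w-\mathcal S_h\mathcal Lw,\qquad\widetilde\Psi w=w-\mathcal S_h^*\mathcal L^*w .$$

**Proposition 2.4.** *There is an operator $G$ on $V$ such that*
$$\mathcal S=\mathcal S_h+\Psi G\widetilde\Psi^*,\qquad\|G\|\lesssim1,\qquad\lambda_n(\Psi)\lesssim n^{-1/d},\qquad\|\mathcal S_hf\|\lesssim\varepsilon^2\|\mathcal Rf\| .$$

*Proof.* Let $I_1u$ be the multilinear finite element function that vanishes on $\partial\Omega$ and equals, at each interior node, the mean of $Pu$ over the adjacent cells. Define $\mathcal I:\mathcal Y\to V$ by $\mathcal Iu=I_1u+B_h\Pi_h(u-I_1u)$. Then
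$$\Pi_h\mathcal I=\Pi_h,\qquad\mathcal I\,\Pi_h=\mathcal I,\qquad\|\mathcal Iu\|+h\|\nabla\mathcal Iu\|\lesssim\|u\| .$$
On each cell, $\|\nabla\mathcal Iu\|_{L^2(T)}\lesssim h^{-1}\inf_c\|u-c\|_{L^2(3T\times\mathbb S)}$. For interior cells this holds because constants are reproduced. For boundary cells it holds because $u$ is extended by zero. Thus (2.3) gives $\|\nabla\mathcal Iu\|\lesssim D(u)$.

Apply (2.7) with $w=\mathcal Iu$ to $\mathcal L$ and to $\mathcal L^*$, and take the adjoint of the second identity. This gives
$$\mathcal S=\mathcal S_h+\Psi\mathcal I\mathcal S,\qquad\mathcal S=\mathcal S_h+\mathcal S\mathcal I^*\widetilde\Psi^* .$$
Since $\mathcal I\mathcal S_h=0$, the factorization holds with $G=\mathcal I\mathcal S\mathcal I^*$. For $u=\mathcal S\mathcal I^*w$,
$$D(u)^2=(w,\mathcal Iu)_V+\varepsilon^2\|\mathcal I^*w\|^2\lesssim\|w\|_VD(u)+\|w\|_V^2 ,$$
so $\|G\|\lesssim1$.

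Next, $\|\Psi w-w\|\lesssim\varepsilon\|\nabla w\|$ gives $\lambda_n(\Psi)\lesssim n^{-1/d}+\varepsilon$. The term $\varepsilon$ can be dropped because $\dim V\lesssim\varepsilon^{-d}$.

Finally, $z=\varepsilon^2\mathcal Rf$ satisfies $\mathcal Lz=f+\mathcal M\mathcal Rf$. By (2.7),
$$\mathcal S_hf=z-\mathcal Iz+\mathcal S_h\mathcal L\mathcal Iz-\mathcal S_h\mathcal M\mathcal Rf .$$
Each term is $O(\|z\|)$. ∎

## 3. Kolmogorov $n$-width of the transport equation

Let the source space $\mathcal X$ be any Hilbert space with continuous embeddings
$$H^p(\Omega)\subset\mathcal X\subset H^{p,0}, \tag{3.1}$$
where $H^p(\Omega)$ is regarded as a space of isotropic functions. Let $J:\mathcal X\to\mathcal Y$ be the inclusion, and put
$$\lambda_n=\lambda_n(\mathcal SJ),\qquad r_n=\lambda_n(\mathcal RJ).$$
The numbers $r_n$ are independent of the medium. For $p\le p_*$, the following theorem says that the transport width is the sum of a diffusion width and a free streaming width.

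**Theorem 3.1.** *Under Assumption 2.1 and (3.1), for all $n\ge1$ and $0<\varepsilon\le1$,*
$$\lambda_n\gtrsim n^{-(p+2)/d}+\varepsilon^2r_n .$$
*If $p\le p_*$, then*
$$\lambda_{5n}\lesssim n^{-(p+2)/d}+\varepsilon^2r_n .$$
*If $p>p_*$, the upper bound holds after adding $\varepsilon\,n^{-(p_*+2)/(2d)}\,r_n^{1-p_*/(2p)}$ to its right side.*

The main difficulty is the corrector in $\widetilde\Psi$. Let $Z$ be the space of pairs $(F,w)$, with values in $\mathbb R^d\times\mathbb R$, whose components are cellwise polynomials of degree at most $\lceil p\rceil+2d$ on the mesh $h$. Give $Z$ the $L^2$ norm and define
$$\mathcal T(F,w)=\varepsilon^{-2}\mathcal S_h^*(-v\cdot F+\varepsilon\sigma_aw).$$
Then $\|\mathcal T\|\lesssim1$ and $\widetilde\Psi w=w-\varepsilon\mathcal T(\nabla w,w)$. The norm bound alone would leave an error $\varepsilon n^{-1/d}$, which is too large. The next estimate, proved in Appendix A, improves it.

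**Proposition 3.2.** *Let $\vartheta=p_*/(2d)=d/(2(d-1))$. For every mesh size $H$ and every $m\ge1$,*
$$\lambda_m(Q_H\mathcal T)\lesssim(mH^d)^{-\vartheta}.$$

*Proof of Theorem 3.1. Lower bound.* Let $u=\mathcal Sf$. By (2.8), $\varepsilon^2\mathcal Rf=u+\mathcal R\mathcal Mu$. Hence $\lambda_n\gtrsim\varepsilon^2r_n$.

Let $E_n$ be spanned by $n$ disjoint translates of a smooth isotropic bump of width $H\asymp n^{-1/d}$, all supported in $[1/4,3/4]^d$. On $E_n$ we have $\|\nabla f\|\lesssim H^{-1}\|f\|$ and $\|f\|_{\mathcal X}\lesssim H^{-p}\|f\|$. Taking $w=f$ in (2.2) gives
$$\|f\|\lesssim(\varepsilon H)^{-1}\|u-Pu\|+\|u\|. \tag{3.2}$$
By (2.4), this implies $H^2\|f\|^2\lesssim\|f\|\|u\|+\varepsilon^2\|f\|^2$. If $H/\varepsilon$ exceeds a suitable constant, we conclude that $\|u\|\gtrsim H^2\|f\|$. Otherwise (3.2) directly gives $\|u\|\gtrsim\varepsilon H\|f\|\gtrsim H^2\|f\|$. In both cases $\lambda_n\gtrsim H^{p+2}$.

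*Upper bound.* If $C_0\varepsilon>1$, the identity $\mathcal Sf=\varepsilon^2\mathcal Rf-\mathcal S\mathcal M\mathcal Rf$ gives $\lambda_n\lesssim\varepsilon^2r_n$. If $C_0\varepsilon\le1$ and $n>\dim V$, Proposition 2.4 gives $\lambda_{2n}\lesssim\varepsilon^2r_n$. We may therefore assume that $C_0\varepsilon\le1$ and $\varepsilon\lesssim n^{-1/d}$.

If $w\in H^1_0(\Omega)$ and $Q_Hw=0$, then $|(f,w)|\lesssim H^{p+1}\|f\|_{\mathcal X}\|\nabla w\|$. So the map $w\mapsto J^*w$ on $V$ has $n$th singular value $O(n^{-(p+1)/d})$. Proposition 2.4 now yields
$$\lambda_{5n}\lesssim\varepsilon^2r_n+n^{-(p+2)/d}+\varepsilon n^{-1/d}\lambda_{2n}(\mathcal T^*J). \tag{3.3}$$

For $f\in\mathcal X$ put $z=B_hQ_hf$, with $B_h$ acting in $x$. Then
$$\|Q_hf\|^2=(\mathcal Rf,\,z-\varepsilon v\cdot\nabla z)-(f-Q_hf,\,z),$$
and consequently $\|f\|\lesssim\|\mathcal Rf\|+\varepsilon^p\|f\|_{\mathcal X}$. Thus $J$ has a restriction $J'$ to a subspace of codimension less than $n$ with
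$$\|J'\|\lesssim s:=r_n+n^{-p/d}.$$

Choose $N$ with $2^{Nd}\asymp n$. Let $\Delta_0=Q_1$ and $\Delta_j=Q_{2^{-j}}-Q_{2^{1-j}}$. Then $\mathcal T^*J'$ differs from $\sum_{j=0}^N\mathcal T^*\Delta_jJ'$ by an operator of norm $O(n^{-p/d})$. Since $\Delta_j=Q_{2^{-j}}\Delta_j$, Proposition 3.2 gives
$$\lambda_m(\mathcal T^*\Delta_jJ')\lesssim a_jm^{-\vartheta},\qquad a_j=2^{jp_*/2}\min(s,2^{-jp}).$$
Allot the rank $\lfloor nt_j\rfloor$ to the $j$th term, where $\sum t_j=1$ and $t_j$ is proportional to $a_j^{1/(1+\vartheta)}$. We obtain
$$\lambda_{2n}(\mathcal T^*J)\lesssim n^{-p/d}+n^{-\vartheta}\Big(\sum_{j=0}^Na_j^{1/(1+\vartheta)}\Big)^{1+\vartheta}. \tag{3.4}$$

If $p<p_*$, we use $a_j\le s^{1/2}2^{j(p_*-p)/2}$. The last term of (3.4) is then $O((sn^{-p/d})^{1/2})$. If $p\ge p_*$, the sequence $a_j$ grows geometrically until $2^{-jp}\asymp s$ and decays geometrically afterwards. The last term is then $O(n^{-\vartheta}s^{1-p_*/(2p)})$. The two expressions agree at $p=p_*$.

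Insert (3.4) into (3.3), and note that $\varepsilon n^{-(p+1)/d}\lesssim n^{-(p+2)/d}$. For $p\le p_*$, the remaining contribution is
$$\varepsilon n^{-1/d}(sn^{-p/d})^{1/2}\le n^{-(p+2)/d}+\varepsilon^2s\lesssim n^{-(p+2)/d}+\varepsilon^2r_n .$$
For $p>p_*$, the part $r_n$ of $s$ produces the stated extra term, and the part $n^{-p/d}$ again produces $\varepsilon n^{-(p+1)/d}$. ∎

**Corollary 3.3.** *Let Assumption 2.1 hold and let $p\ge0$.*

*(a) For $\mathcal X=H^{p,0}$,*
$$n^{-(p+2)/d}+\varepsilon^2\lesssim\lambda_n\lesssim n^{-(p+2)/d}+\varepsilon n^{-(p_*+2)/(2d)}+\varepsilon^2 .$$
*If $p\le p_*$, the middle term on the right can be omitted, and (1.1) holds.*

*(b) For isotropic sources, $\mathcal X=H^p(\Omega)$,*
$$\lambda_n\asymp n^{-(p+2)/d}+\varepsilon^{3/2}n^{-(p+1/2)/d}.$$

*Proof.* (a) For $f=F(v)$ we have $\mathcal Rf=(1-e^{-t(x,v)/\varepsilon})F(v)$, where $t(x,v)$ is the backward distance to $\partial\Omega$. Thus $\|\mathcal Rf\|\gtrsim\|f\|_{\mathcal X}$ on an infinite-dimensional space, and $r_n\asymp1$.

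(b) We claim that $r_n\asymp n^{-p/d}(1+\varepsilon n^{1/d})^{-1/2}$. Extend $f$ by zero. Then $\mathcal Rf$ is the restriction of the whole-space solution $\mathcal R_\infty f$. The computation underlying velocity averaging [11] gives
$$\|\mathcal R_\infty f\|^2=\int|\hat f(\xi)|^2\int\frac{d\mu(v)}{1+\varepsilon^2(v\cdot\xi)^2}\,d\xi\asymp\int\frac{|\hat f(\xi)|^2}{1+\varepsilon|\xi|}\,d\xi .$$
If $Q_Hf=0$, the cellwise Poincaré inequality gives $\||\xi|^{-1}\hat f\|\lesssim H\|f\|$. By Cauchy–Schwarz,
$$\|\mathcal Rf\|\lesssim\min\big(1,(H/\varepsilon)^{1/2}\big)\|f\|\qquad\text{if }Q_Hf=0. \tag{3.5}$$
This proves the upper bound on $r_n$.

For $f\in E_n$, at least half of the Fourier mass lies in $|\xi|\lesssim n^{1/d}$. Also $\|\mathcal R_\infty f\|\lesssim\|\mathcal Rf\|$, because along each ray the solution decays like $e^{-t/\varepsilon}$ for a length of at least $1/4$ before leaving $\Omega$. This proves the lower bound.

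With $t=\varepsilon n^{1/d}$, we now have $n^{-(p+2)/d}+\varepsilon^2r_n\asymp n^{-(p+2)/d}(1+t^{3/2})$. The extra term in Theorem 3.1 is $O(t\,n^{-(p+2)/d})$ and is absorbed. ∎

**Remark 3.4.** By (a), $\mathcal S:H^{p,0}\to\mathcal Y$ is never compact. The compactness hypothesis of [7] therefore fails for the continuous RTE in these norms. For $p\le p_*$, the decay stops at the level $\varepsilon^2$, which is reached with $n\asymp\varepsilon^{-2d/(p+2)}$ basis functions.

## 4. Local bases and Bayesian homogenization

Let $H\ge C_0\varepsilon$. Choose an orthonormal basis $\phi_1,\dots,\phi_n$ of $\mathbb P_H$, with each $\phi_i$ supported in one cell $T_i$. Then $n\asymp H^{-d}$, and the numbers $(u,\phi_i)$ are cell moments of the density $Pu$. Define
$$\psi_i=B_H\phi_i-\mathcal S_H\mathcal LB_H\phi_i .$$
For $k\ge1$, define $\psi_i^k$ by the same formula on the box of cells within $k$ layers of $T_i$, with zero inflow on that box, and extend it by zero.

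**Theorem 4.1.** *Let Assumption 2.1 hold and let $H\ge C_0\varepsilon$. For $u=\mathcal Sf$ with $f\in H^{p,0}$,*
$$\Big\|u-\sum_i(u,\phi_i)\psi_i\Big\|\lesssim H^{p+2}\|f\|_{H^{p,0}}+\varepsilon H\|f-Pf\|. \tag{4.1}$$
*Moreover, $\|\psi_i-\psi_i^k\|\lesssim e^{-\gamma k}$. Estimate (4.1) remains true for the functions $\psi_i^k$ if $k\ge C\log(2/H)$.*

*Proof.* By (2.7) with $w=B_H\Pi_Hu$, the error equals
$$\mathcal S_Hf=\mathcal S_H(Pf-Q_HPf)+\mathcal S_H(f-Pf).$$
Now (2.6) with $\omega=1$ gives (4.1).

For the localization, let $(e,g)$ solve the problem of Lemma 2.3 with source $f_i=\mathcal LB_H\phi_i$. Since $Pf_i=\sigma_aB_H\phi_i$, the right side of (2.6) is $O(H^{-1})$ for $\omega=\exp(\gamma\operatorname{dist}(\cdot,T_i)/H)$.

Let $\zeta$ be a cutoff that falls from $1$ to $0$ across the $k$th layer $O$, with $|\nabla\zeta|\lesssim H^{-1}$. The function $\tilde e=\zeta e-B_H\Pi_H(\zeta e)$ has zero inflow and zero moments on the box, and $\|e-\tilde e\|\lesssim e^{-\gamma k}$. Modulo $\mathbb P_H$, we have $\mathcal L\tilde e=f_i+r$, where
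$$r=1_O\,\zeta g+\varepsilon^{-1}(v\cdot\nabla\zeta)e-\mathcal LB_H\Pi_H(\zeta e).$$
This residual is supported in $O$. Using $Pv=0$ and (2.6), we find
$$H\|Pr\|+\varepsilon\|r\|\lesssim H\|1_Og\|+\varepsilon^{-1}\|1_O(e-Pe)\|+H^{-1}\|1_Oe\|\lesssim H^{-1}e^{-\gamma k}.$$
The proofs of Lemmas 2.2 and 2.3 apply on the box with the same constants. Hence $\tilde e$ is within $O(e^{-\gamma k})$ of the local solution, which proves the bound on $\psi_i-\psi_i^k$. Replacing every $\psi_i$ by $\psi_i^k$ adds an error $O(H^{-d/2}e^{-\gamma k}\|f\|)$ to (4.1), and the last assertion follows. ∎

By Corollary 3.3, this basis has optimal order for isotropic sources with any $p$, and for arbitrary sources with $p=0$.

The same moments are good observations in the sense of [7, 18]. Let $f$ be a centered Gaussian source with Cameron–Martin space $\mathcal X$. Given $n$ linear observations of $u$, the conditional mean is a linear map of rank at most $n$. By the Eckart–Young theorem, the smallest possible trace of the posterior covariance is therefore $\sum_{i>n}\lambda_i^2$, attained by the singular vectors as in [7]. For $\mathcal X=H^{p,0}$ this sum is infinite. For isotropic sources we have the following result.

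**Corollary 4.2.** *Let Assumption 2.1 hold, and let $\mathcal X=H^p(\Omega)$ with $p>(d-1)/2$. The smallest posterior variance after $n$ linear observations has order*
$$n^{1-2(p+2)/d}+\varepsilon^3n^{1-(2p+1)/d}.$$
*If $H\ge C_0\varepsilon$, the $n=\dim\mathbb P_H$ observations $(u,\phi_i)$ attain this order.*

*Proof.* The first statement follows by summing the squares in Corollary 3.3(b). The conditional mean is at least as accurate as the reconstruction in (4.1), so the posterior variance for the cell moments is at most $\|\mathcal S_HJ\|_{\rm HS}^2$. Since $\mathcal S-\mathcal S_H$ has rank at most $n$,
$$\|\mathcal S_HJ\|_{\rm HS}^2\le2n\|\mathcal S_HJ\|^2+\sum_{i>n}\lambda_i^2\lesssim nH^{2(p+2)}+\sum_{i>n}\lambda_i^2 .\qquad∎$$

## 5. Dependence on the medium and the cost of locality

In this section scattering is isotropic, so $K\equiv1$ and $\mathcal K=P$, and the source space is $\mathcal X=H^{p,0}$. One construction shows that both the exponent $p_*$ and the term $\varepsilon H$ in (4.1) are necessary.

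**Theorem 5.1.** *Let $K\equiv1$. For every $\varepsilon\in(0,1]$, mesh size $H$ and $m\ge1$, there is a medium with $1/2\le\sigma_s\le3/2$ and $\sigma_a=0$ that has the following property. If a subspace $U\subset\mathcal Y$ satisfies $\sum_T\dim U|_{T\times\mathbb S}\le mH^{-d}$, where $T$ runs over the cells, then*
$$\sup_{\|f\|_{H^{p,0}}\le1}\operatorname{dist}(\mathcal Sf,U)\gtrsim\varepsilon H\,m^{-(p_*+2)/(2d)}.$$

*Proof.* Divide each cell into $N$ equal subcubes, where $N$ is the $d$th power of an even integer and $8m\le N\lesssim m$. Their side is $\ell=HN^{-1/d}$. If $\ell<\varepsilon$, the asserted bound is $O(\varepsilon^2)$ and follows from Corollary 3.3(a) with $\sigma_s=1$. Assume therefore that $\ell\ge\varepsilon$. Put $\eta=c_1N^{-1/(d-1)}$, with a small constant $c_1$ to be chosen.

*Step 1: a layered medium and a test function.* Center a subcube at the origin. Fix a nonzero radial $\beta\in C_c^\infty(\{|y|<1/2\})$ with $|\nabla\beta|\le1/2$. For $\nu\in\mathbb S$, choose measurably a unit vector $\nu^\perp$ orthogonal to $\nu$, and set
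$$a(y)=(\nu^\perp\cdot\nabla\beta(y))_+,\qquad\theta=\frac{\nu\cdot x}{\varepsilon\eta},\qquad\sigma_s(x)=1+a(x/\ell)\cos\theta .$$
Write $v_\nu=v\cdot\nu$ and $\kappa=v_\nu/\eta$. Regarding $a\in[0,1/2]$ as a parameter, define
$$\begin{aligned}A(a,\theta,\kappa)&=\int_0^\infty\exp\Big(-t-a\int_0^t\cos(\theta+\kappa s)\,ds\Big)dt,\\ \chi&=(v-v_\nu\nu)A+(v_\nu+\eta a\sin\theta)\,\nu .\end{aligned}$$
Differentiation gives $-\kappa\,\partial_\theta A+(1+a\cos\theta)A=1$. By symmetry, $(v-v_\nu\nu)A$ has zero velocity mean. Therefore $\chi$ solves the cell problem
$$-\kappa\,\partial_\theta\chi+(1+a\cos\theta)(\chi-P\chi)=v .$$
Both $\chi$ and $\partial_a\chi$ are uniformly bounded.

With $w=\beta(x/\ell)$, form the oscillating test function $z=w+\varepsilon\chi\cdot\nabla w$, as in [4]. The terms of order $\varepsilon^{-1}$ in $\mathcal L^*z$ cancel. Only the terms in which $v\cdot\nabla$ falls on $a(x/\ell)$ or on $\nabla w$ remain. Hence $\mathcal L^*z$ is supported in the subcube and
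$$\|\mathcal L^*z\|\lesssim\ell^{d/2-2}. \tag{5.1}$$

*Step 2: the angular profile.* Let $1+\Phi(a,\kappa)$ be the mean of $A$ over $\theta$. The inner integral in $A$ equals $\alpha\cos(\theta+\kappa t/2)$, where $\alpha=2\kappa^{-1}\sin(\kappa t/2)$ and $|\alpha|\le t$. The mean of $e^{-a\alpha\cos\theta}-1$ lies between $a^2\alpha^2/4$ and $a^2\alpha^2e^{t/2}$. Integrating in $t$ gives $\Phi\asymp a^2/(1+\kappa^2)$.

Let $F(v)$ have zero mean. Then
$$(F,z)=\varepsilon\ell^{d-1}\iint F\,\chi\cdot\nabla\beta\,dy\,d\mu .$$
One integration by parts replaces $\chi$ by its $\theta$-mean $v+(v-v_\nu\nu)\Phi$. The error in the $y$-integral is $O(\varepsilon\eta/\ell)=O(\eta)$, uniformly in $v$. We have $\int\nabla\beta=0$, and by reflection symmetry $\int\Phi(a(y),\kappa)\nabla\beta\,dy$ is parallel to $\nu^\perp$. Thus
$$(F,z)=\varepsilon\ell^{d-1}(F,\tilde b_\nu)_{L^2(\mathbb S)},\qquad\|\tilde b_\nu-b_\nu\|\lesssim\eta, \tag{5.2}$$
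where $\tilde b_\nu$ has zero mean and
$$b_\nu(v)=(v\cdot\nu^\perp)\,\Theta(v\cdot\nu/\eta),\qquad\Theta(\kappa)=\int\Phi(a(y),\kappa)\,a(y)\,dy\asymp\frac1{1+\kappa^2}.$$
In particular, $\|b_\nu\|^2\asymp\eta$.

*Step 3: many independent profiles.* By the Funk–Hecke formula, the operator on $L^2(\mathbb S)$ with kernel $\Theta(v\cdot\nu/\eta)$ acts on spherical harmonics of degree $j$ with eigenvalue
$$c_d\int_{-1}^1\Theta(t/\eta)\,C_j(t)\,(1-t^2)^{(d-3)/2}\,dt .$$
Here $C_j$ is the Gegenbauer polynomial normalized by $C_j(1)=1$. It satisfies
$$|C_j(t)|\lesssim(1+j)^{-(d-2)/2}(1-t^2)^{-(d-2)/4}$$
by [21, Theorem 7.32.2]. The eigenvalue is therefore $O(\eta(1+j)^{-(d-2)/2})$, and its multiplicity is $O((1+j)^{d-2})$. The squares of the $N$ largest singular values thus sum to $O(\eta^2N^{1/(d-1)})=O(c_1\eta)$.

Expand $v\cdot\nu^\perp$ in coordinates. Since multiplication by a coordinate of $v$ is a contraction, every orthogonal projection $E$ of rank at most $N$ satisfies
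$$\int\|Eb_\nu\|^2\,d\mu(\nu)\lesssim c_1\eta .$$
If $c_1$ is small, we can therefore choose $\nu_1,\dots,\nu_N$ successively so that each $\tilde b_{\nu_j}$ has distance at least $c\sqrt\eta$ from the span of its predecessors.

Define $\mathcal BF=((F,\tilde b_{\nu_j}))_{j\le N}$. The product of the $N$ singular values of $\mathcal B$ is at least $(c\sqrt\eta)^N$, and their squares sum to $O(N\eta)$. By the arithmetic–geometric mean inequality, the product of the largest $N/2$ is at most $(C\sqrt\eta)^{N/2}$. It follows that
$$\lambda_{N/2}(\mathcal B)\gtrsim\sqrt\eta .$$

*Step 4: conclusion.* In every cell $T$, use the direction $\nu_j$ in the $j$th subcube, and call the resulting test function $z_{T,j}$. By (5.1) and the disjointness of the supports, the map
$$\mathcal O_Tu=c\,\ell^{2-d/2}\big((u,\mathcal L^*z_{T,j})\big)_{j\le N}$$
is a contraction from $L^2(T\times\mathbb S)$ to $\mathbb R^N$ for a suitable $c>0$. By (5.2), $\mathcal O_T\mathcal SF=c\,\varepsilon\ell^{1+d/2}\mathcal BF$.

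Let $F_1,\dots,F_{N/2}$ be the leading right singular vectors of $\mathcal B$. They have zero mean and are independent of $x$, so $\|F_i\|_{H^{p,0}}\lesssim1$. At least half of the cells satisfy $\dim\mathcal O_TU\le2m\le N/4$. Applying the Eckart–Young theorem in each of these cells gives
$$\sum_{i\le N/2}\operatorname{dist}(\mathcal SF_i,U)^2\gtrsim H^{-d}\,N\,\varepsilon^2\ell^{2+d}\eta .$$
Some $F_i$ therefore has squared distance at least a constant times $\varepsilon^2H^2N^{-2/d-1-1/(d-1)}=\varepsilon^2H^2N^{-(p_*+2)/d}$. ∎

**Theorem 5.2.** *Let $K\equiv1$, $\mathcal X=H^{p,0}$ and $p\ge0$. For each $n$ and $\varepsilon$, take the infimum and supremum over all media satisfying Assumption 2.1. Then*
$$\inf\lambda_n\asymp n^{-(p+2)/d}+\varepsilon^2,\qquad\sup\lambda_n\asymp n^{-(p+2)/d}+\varepsilon n^{-(p_*+2)/(2d)}+\varepsilon^2 .$$
*Their ratio is bounded uniformly in $n$ and $\varepsilon$ if and only if $p\le p_*$.*

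*Proof.* For the supremum, combine Corollary 3.3(a) with Theorem 5.1 for $H=1$ and $m=n$. For the infimum, Corollary 3.3(a) leaves only the upper bound for $p>p_*$. Appendix B proves it for the homogeneous medium. If $p>p_*$ and $\varepsilon=n^{-(p+2)/(2d)}$, the ratio has order $n^{(p-p_*)/(2d)}$, which is unbounded. ∎

Even for $0<p\le p_*$, where the order of the width is the same in all media, optimal bases may have to be nonlocal.

**Corollary 5.3.** *Let $K\equiv1$, $\mathcal X=H^{p,0}$, $p>0$ and $q=\min(p,p_*)$. Given a mesh size $H$ and $k\ge1$, put $n=H^{-d}$ and $\varepsilon=H^{(q+2)/2}$. There is an admissible medium for which $\lambda_n\lesssim H^{q+2}$, while the span of any $n$ functions with spatial supports of diameter at most $kH$ has worst-case error at least*
$$c\,k^{-(p_*+2)/2}H^{q/2+2}.$$

*Proof.* The upper bound is Corollary 3.3(a). Each of the $n$ functions meets $O(k^d)$ cells, so Theorem 5.1 applies with $m\asymp k^d$. ∎

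When $k$ is a power of $\log n$, local bases thus lose a factor $n^{q/(2d)}$, up to logarithms. In these media the global singular vectors of [7] have an advantage that does not occur for uniformly elliptic equations. The media constructed here depend on $\varepsilon$ and $n$, and we have proved the results of this section only for isotropic scattering.

## Appendix A. Proof of Proposition 3.2

Choose an orthonormal basis of $Z$ whose elements are each supported in one cell. It has $O(\varepsilon^{-d})$ elements, each bounded by $C\varepsilon^{-d/2}$. Let $z$ be the image of one of them under $\mathcal T$. Center the coordinates at its cell, divide lengths by $\varepsilon$, and multiply amplitudes by $\varepsilon^{d/2}$. Then
$$-v\cdot\nabla z+\sigma z=q,\qquad\sigma=\sigma_s+\varepsilon^2\sigma_a,\qquad q=\sigma_s\mathcal Kz+f+g .$$
Here $f$ is bounded, affine in $v$, and supported in $|x|\lesssim1$, and $g$ is an isotropic cellwise polynomial. By Lemma 2.3, $\|e^{\gamma_1|x|}z\|+\|e^{\gamma_1|x|}g\|\lesssim1$ for some $\gamma_1>0$. In particular, $|g|\lesssim e^{-\gamma_1|x|}$.

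Outside the rescaled domain, set $q=0$ and $\sigma=1$. Inside it,
$$z(x,v)=\int_0^\infty e^{-\tau(t)}q(x+tv,v)\,dt,\qquad\tau(t)=\int_0^t\sigma(x+sv)\,ds\ge ct-C, \tag{A.1}$$
where the lower bound follows from the segment condition.

*Step 1: pointwise decay.* Let $\rho=P|z|$, extended by zero. Averaging (A.1) in $v$ gives
$$\rho\lesssim E*(\rho+e^{-\gamma_1|\cdot|}),\qquad E(x)=e^{-c|x|}|x|^{1-d}.$$
Fix $0<\alpha<\frac12\min(c,\gamma_1)$. Then $e^{\alpha|x|}E\in L^{2d/(2d-1)}$. Each application of Young's inequality lowers the reciprocal integrability exponent of $e^{\alpha|x|}\rho$ by $1/(2d)$. Starting from $L^2$, we reach $L^\infty$ in $d$ steps. Since $K$ is smooth, for each fixed $j$ we obtain
$$\|q(x,\cdot)\|_{C^j(\mathbb S)}\lesssim e^{-\alpha|x|}. \tag{A.2}$$

*Step 2: half a derivative in velocity.* For $0<\delta\le1$ define
$$[F]_\delta^2=\delta^{1-d}\iint_{|v-v'|\le\delta}|F(v)-F(v')|^2\,d\mu(v)\,d\mu(v').$$
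Then $[F]_\delta^2\lesssim\min(\|F\|^2,\delta^2\|\nabla_vF\|^2)\le\delta\|F\|\|\nabla_vF\|$, with norms in $L^2(\mathbb S)$.

For a function $b(x,v)$, let $X_tb=\int_0^tb(x+sv,v)\,ds$. Its Fourier transform in $x$ is $\hat b(\xi,v)\,m_t(\xi\cdot v)$, where $m_t(r)=\int_0^te^{isr}ds$. We have
$$|m_t(r)|+|m_t'(r)|\lesssim\frac{(1+t)^2}{1+|r|},\qquad\int\frac{d\mu(v)}{(1+|\xi\cdot v|)^2}\lesssim\frac1{1+|\xi|}.$$
The $L^2(\mathbb S)$ norms of $\hat b\,m_t$ and of its velocity gradient are therefore at most $C(1+t)^2\|\hat b(\xi,\cdot)\|_{C^1}$ times $(1+|\xi|)^{-1/2}$ and $(1+|\xi|)^{1/2}$, respectively. Plancherel's theorem and the embedding $H^d(\mathbb S)\subset C^1(\mathbb S)$ give
$$\int[X_tb(x,\cdot)]_\delta^2\,dx\lesssim\delta(1+t)^4\int\|b(x,\cdot)\|^2_{H^d(\mathbb S)}\,dx. \tag{A.3}$$
No spatial regularity of $b$ is required.

Let $\tilde\tau$ denote the optical depth in the direction $v'$. Since $q(x+tv,v)=\partial_tX_tq$, an integration by parts in (A.1) yields
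$$\begin{aligned}z(x,v)-z(x,v')={}&\int_0^\infty(e^{-\tau}-e^{-\tilde\tau})\,q(x+tv,v)\,dt\\&+\int_0^\infty\sigma(x+tv')\,e^{-\tilde\tau}\big(X_tq(x,v)-X_tq(x,v')\big)\,dt .\end{aligned}$$
Here $\tau=X_t\sigma$, $|e^{-\tau}-e^{-\tilde\tau}|\lesssim e^{-ct}|\tau-\tilde\tau|$, and $|q(x+tv,v)|\lesssim e^{-\alpha|x|+\alpha t}$.

Let $x$ range over a unit cube $B$ at distance $r$ from the origin, with $z$ set to zero outside the domain. At time $t$, only the values of $\sigma$ and $q$ within distance $t$ of $B$ enter. Apply (A.3) to their restrictions to that set, and use (A.2). By Minkowski's inequality,
$$\Big(\int_B[z]_\delta^2\,dx\Big)^{1/2}\lesssim\delta^{1/2}e^{-\alpha r}\int_0^\infty e^{-(c-\alpha)t}(1+t)^{2+d/2}\,dt\lesssim\delta^{1/2}e^{-\alpha r}.$$
Summing over unit cubes and returning to the original variables, we get
$$\int_\Omega[z(x,\cdot)]_\delta\,dx\lesssim\varepsilon^{d/2}\delta^{1/2}. \tag{A.4}$$

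*Step 3: singular values.* Partition $\mathbb S$ into $O(\delta^{1-d})$ sets of diameter at most $\delta$ and measure comparable to $\delta^{d-1}$. Let $P_\delta$ average over these sets, so that $\|F-P_\delta F\|\lesssim[F]_\delta$. The projection $Q_H$ maps $L^1(\Omega;L^2(\mathbb S))$ to $\mathcal Y$ with norm $O(H^{-d/2})$. Applying (A.4) to each basis element of $Z$ gives
$$\|Q_H(I-P_\delta)\mathcal T\|_{\rm HS}^2\lesssim\varepsilon^{-d}\cdot H^{-d}\varepsilon^d\delta=H^{-d}\delta .$$
The operator $Q_HP_\delta\mathcal T$ has rank $O(H^{-d}\delta^{1-d})$.

If $mH^d$ is large, choose $\delta\asymp(mH^d)^{-1/(d-1)}$ so that this rank is at most $m/2$. Then
$$\lambda_m(Q_H\mathcal T)^2\lesssim\frac{\delta}{mH^d}\asymp(mH^d)^{-d/(d-1)}.$$
If $mH^d\lesssim1$, the claim follows from $\|\mathcal T\|\lesssim1$. ∎

## Appendix B. The homogeneous medium

Let $K\equiv1$, $\sigma_s=1$, $\sigma_a=0$ and $p\ge1$. We show that $\lambda_n\lesssim n^{-(p+2)/d}+\varepsilon^2$ for $\mathcal X=H^{p,0}$.

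Put $\zeta=\min(1,\operatorname{dist}(x,\partial\Omega)/\varepsilon)$. We use the trace estimate $\|1_{\Omega_\varepsilon}F\|\lesssim\varepsilon^{1/2}\|F\|_{H^{1,0}}$. By (2.4), if a source $r$ has zero velocity mean or is supported in $\Omega_\varepsilon$, then
$$D(\mathcal Sr)\lesssim\varepsilon\|r\|. \tag{B.1}$$
In particular, $\|\mathcal S(I-P)\|\lesssim\varepsilon$.

We first prove that
$$\|\mathcal S1_{\Omega_\varepsilon}\|\lesssim\varepsilon^{3/2}. \tag{B.2}$$
Given $g\in\mathcal Y$, let $w\in H^2\cap H^1_0$ solve $-\Delta w=d\,Pg$, and put $u_0=w-\varepsilon\zeta\,v\cdot\nabla w$. A direct computation gives
$$g-\mathcal Lu_0=\big[g+(v\cdot\nabla)^2w\big]+\big[(v\cdot\nabla\zeta)\,v\cdot\nabla w-(1-\zeta)\big(\varepsilon^{-1}v\cdot\nabla w+(v\cdot\nabla)^2w\big)\big].$$
The first bracket has zero velocity mean and norm $O(\|g\|)$. The second is supported in $\Omega_\varepsilon$ and has norm $O(\varepsilon^{-1/2}\|g\|)$. By (B.1) and (2.4), $\|1_{\Omega_\varepsilon}(\mathcal Sg-u_0)\|\lesssim\varepsilon^{3/2}\|g\|$. Also,
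$$\|1_{\Omega_\varepsilon}u_0\|\lesssim\varepsilon\|1_{\Omega_\varepsilon}\nabla w\|\lesssim\varepsilon^{3/2}\|g\|.$$
Thus $\|1_{\Omega_\varepsilon}\mathcal S\|\lesssim\varepsilon^{3/2}$. The same bound for $\mathcal S^*$ is equivalent to (B.2).

Now let $\|f\|_{H^{p,0}}\le1$ and $f^\perp=f-Pf$. Then
$$f=\mathcal L(\varepsilon^2\zeta f^\perp)+Pf-\varepsilon v\cdot\nabla f^\perp+r,\qquad r=(1-\zeta)(f^\perp+\varepsilon v\cdot\nabla f^\perp)-\varepsilon(v\cdot\nabla\zeta)f^\perp .$$
The remainder $r$ is supported in $\Omega_\varepsilon$ and has norm $O(\varepsilon^{1/2})$. By (B.1) and (B.2),
$$\mathcal Sf=\mathcal SPf-\varepsilon\,\mathcal SP(v\cdot\nabla f^\perp)+O(\varepsilon^2).$$
The two sources on the right are isotropic and bounded in $H^p(\Omega)$ and $H^{p-1}(\Omega)$, respectively. Corollary 3.3(b) gives
$$\lambda_n\lesssim n^{-(p+2)/d}+\varepsilon n^{-(p+1)/d}+\varepsilon^{3/2}n^{-(p+1/2)/d}+\varepsilon^2\lesssim n^{-(p+2)/d}+\varepsilon^2 .\qquad∎$$

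## References

1. I. Babuška and R. Lipton, *Optimal local approximation spaces for generalized finite element methods with application to multiscale problems*, Multiscale Model. Simul. 9 (2011).
2. C. Bardos, R. Santos and R. Sentis, *Diffusion approximation and computation of the critical size*, Trans. Amer. Math. Soc. 284 (1984).
3. N. Ben Abdallah, M. Puel and M. S. Vogelius, *Diffusion and homogenization limits with separate scales*, Multiscale Model. Simul. 10 (2012).
4. A. Bensoussan, J.-L. Lions and G. C. Papanicolaou, *Boundary layers and homogenization of transport processes*, Publ. Res. Inst. Math. Sci. 15 (1979).
5. É. Bernard and F. Salvarani, *On the exponential decay to equilibrium of the degenerate linear Boltzmann equation*, J. Funct. Anal. 265 (2013).
6. K. Chen, Q. Li, J. Lu and S. J. Wright, *Random sampling and efficient algorithms for multiscale PDEs*, SIAM J. Sci. Comput. 42 (2020).
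7. S. Chen, Z. Ding, Q. Li and S. J. Wright, *On optimal bases for multiscale PDEs and Bayesian homogenization*, arXiv:2305.12303 (2023).
8. E. Chung, Y. Efendiev, Y. Li and Q. Li, *Generalized multiscale finite element method for the steady state linear Boltzmann equation*, Multiscale Model. Simul. 18 (2020).
9. J.-M. Combes and L. Thomas, *Asymptotic behaviour of eigenfunctions for multiparticle Schrödinger operators*, Comm. Math. Phys. 34 (1973).
10. E. Demattè, A. Felisi, A. Rüland and J. J. L. Velázquez, *Instability estimates for the recovery of absorption in the diffusive regime of radiative transfer*, arXiv:2605.20899 (2026).
11. F. Golse, P.-L. Lions, B. Perthame and R. Sentis, *Regularity of the moments of the solution of a transport equation*, J. Funct. Anal. 76 (1988).
12. T. Goudon and A. Mellet, *Homogenization and diffusion asymptotics of the linear Boltzmann equation*, ESAIM Control Optim. Calc. Var. 9 (2003).
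13. D. Han-Kwan and M. Léautaud, *Geometric analysis of the linear Boltzmann equation I. Trend to equilibrium*, Ann. PDE 1 (2015).
14. M. Hauck, C. Ma and D. Peterseim, *Local approximation of $A$-harmonic functions and the super-localization conjecture*, arXiv:2610.25230 (2026).
15. R. Maier, *A high-order approach to elliptic multiscale problems with general unstructured coefficients*, SIAM J. Numer. Anal. 59 (2021).
16. A. Målqvist and D. Peterseim, *Localization of elliptic multiscale problems*, Math. Comp. 83 (2014).
17. J. M. Melenk, *On $n$-widths for elliptic problems*, J. Math. Anal. Appl. 247 (2000).
18. H. Owhadi, *Bayesian numerical homogenization*, Multiscale Model. Simul. 13 (2015).
19. H. Owhadi, *Multigrid with rough coefficients and multiresolution operator decomposition from hierarchical information games*, SIAM Rev. 59 (2017).
20. Y. Pan, K. Ren and S. Tong, *Data-driven reduced-order models for the radiative transfer equation*, arXiv:2608.22041 (2026).
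21. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
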